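# Optimal Weight Correlations in Deep Normalized Random Feature Models with Odd Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep linear random feature models with matrix Gaussian weights, correlations beyond the rows of the first layer cannot improve ridgeless generalization. We show that such correlations can be very useful in nonlinear models, and determine how useful. We study the error floor of bounded-norm linear readouts for a random linear teacher, in the proportional limit. Our networks have unit-variance preactivations, weight covariances of bounded norm, and a centered Lipschitz activation with a nonzero linear component. For odd nonlinear activations, we find the optimal floor over all such covariances exactly, at every depth and width. It is approached by ridge regression with matched low-rank covariances. With independent neurons, maintaining a fixed error requires width exponential in the depth. With optimal correlations, quadratic width is both necessary and sufficient, and we identify its leading constant.

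## 1 Introduction

Random feature models (RFMs) let us ask what a distribution over weights contributes to generalization when only the readout is trained. Zavatone-Veth and Pehlevan [1] studied deep linear RFMs with independent matrix Gaussian layers. They found that correlations among the rows of the first layer can help, whereas all other correlations can only increase the ridgeless error. Their formulas were later rederived using free probability [2], and related penalties for linear Gaussian layers appear in lower bounds for convex regularization [3]. They asked whether their conclusions extend to nonlinear RFMs in the proportional limit.

Learning curves for deep nonlinear RFMs with unstructured weights were obtained in [4, 5]. Closest to our setting, Schröder et al. [6] express the error of structured features through their population covariances. They also give linearized covariances for Gaussian rainbow networks [7], in which the neurons of a layer are drawn independently with a shared covariance. These works evaluate a given weight distribution. For a single nonlinear layer with freely chosen weights, Shevchenko et al. [8] bound the best reconstruction error. To our knowledge, the best possible effect of weight correlations in a deep nonlinear RFM has not been determined.

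Here we solve this problem for the error floor, the smallest error available to a bounded-norm linear readout. We hold every preactivation at unit variance, so that the covariances cannot simply move the activation into its linear range. Under Assumption 2.1, our results are as follows:

- We prove a lower bound that holds for all row and column covariances. For odd activations it is attained, at every depth and width, in the limit of plentiful data (Corollary 3.1).
- For odd nonlinear activations, the width needed for a fixed error at depth $L$ is exponential in $L$ if neurons are independent. Under optimal correlations it is asymptotic to a constant times $L^2$ (Propositions 4.1 and 4.2).
- For any activation whose odd part is nonlinear, we determine the required width within a factor of two. If the odd part is linear, the required width does not grow with depth (Corollary 5.1).

Structure in later layers therefore has a role in nonlinear models that first-layer structure cannot fill, even when the target is linear.

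## 2 Preliminaries

The input is $x_0\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^{n_0}$, and there are $L$ hidden layers of width $n$. As in [1], the weights are independent centered Gaussian matrices with
$$\mathbb E[(U_\ell)_{ij}(U_\ell)_{i'j'}]=(\Gamma_\ell)_{ii'}(\Sigma_\ell)_{jj'}.$$
We set $x_\ell=\phi(h_\ell)$, where $h_\ell=U_\ell^\top x_{\ell-1}/\|\Gamma_\ell^{1/2}x_{\ell-1}\|$. Equivalently,
$$
u_\ell=\sqrt{n_0}\,\frac{\Gamma_{\ell+1}^{1/2}x_\ell}{\|\Gamma_{\ell+1}^{1/2}x_\ell\|},
\qquad h_\ell=\Sigma_\ell^{1/2}Z_\ell u_{\ell-1},
$$
where $Z_\ell$ has independent $\mathcal N(0,1/n_0)$ entries. If a denominator vanishes, $u_\ell$ is an arbitrary fixed vector of norm $\sqrt{n_0}$. The output is $v^\top u_L/\sqrt{n_0}$, so $\Gamma_{L+1}$ acts as an anisotropic readout penalty.

Put $\tilde\Sigma_0=\Gamma_1^{1/2}\Sigma_0\Gamma_1^{1/2}$, and write $\Gamma_1^{1/2}x_0=\tilde\Sigma_0^{1/2}z$ with $z$ standard Gaussian. Labels are $y=w^\top z/\sqrt{n_0}+\xi$, with independent noise $\xi\sim\mathcal N(0,\eta^2)$. The generalization error, averaged over all randomness, is
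$$\epsilon=n_0^{-1}\,\mathbb E(v^\top u_L-w^\top z)^2.$$
The readout may depend on anything except the test input, including the weights and the teacher. We take $n,n_0\to\infty$ at fixed $L$, with $n/n_0\to\gamma\in(0,\infty)$. We write $\overline{\mathrm{tr}}=n_0^{-1}\operatorname{tr}$ for matrices of any size, and $\|\cdot\|_1$ for the trace norm.

**Assumption 2.1.**

(a) The activation $\phi$ is Lipschitz, and its orthonormal Hermite coefficients satisfy $\phi_0=0$ and $\phi_1\ne0$. By rescaling, we take $\phi_1=1$.

(b) For $1\le\ell\le L$, the matrices $\Sigma_\ell$ and $\Gamma_{\ell+1}$ are deterministic, positive semidefinite, and bounded in operator norm. Each $\Sigma_\ell$ has unit diagonal, and $\overline{\mathrm{tr}}\,\Gamma_{\ell+1}\Sigma_\ell$ is bounded away from zero.

(c) The eigenvalues of $\tilde\Sigma_0$ have mean one and lie in a fixed compact subset of $(0,\infty)$. The teacher is independent of the weights and inputs, and $\Omega=\mathbb E ww^\top$ has bounded norm. For $\kappa>0$, the following limits exist and are positive:
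$$
d(\kappa)=\lim\overline{\mathrm{tr}}\,\tilde\Sigma_0(\kappa+\tilde\Sigma_0)^{-1},
\qquad
\mathcal E(\kappa)=\lim\kappa\,\overline{\mathrm{tr}}\,\Omega(\kappa+\tilde\Sigma_0)^{-1}.
$$

The bounds in (b) may depend arbitrarily on $L$ and $\gamma$. The function $\mathcal E$ is the teacher average of $\kappa\psi(\kappa)$ in [1]. It increases strictly from $\mathcal E(0)=0$ to the error $\mathcal E(\infty)$ of the zero predictor. When $\tilde\Sigma_0=\Omega=I$, it equals $\kappa/(1+\kappa)$.

For a fixed task and fixed $\Gamma_1$, the *optimal floor* $\epsilon_*$ is the infimum of $\liminf\epsilon$ over covariances satisfying (b) and readouts with $\mathbb E\|v\|^2=O(n)$. These readouts include ridge regression on $O(n)$ examples at any fixed positive ridge.

We measure the nonlinearity by
$$
g(\rho)=\sum_{k\ge2}\phi_k^2\rho^k,\qquad \tau=g(1),\qquad \tau_o=\sum_{k\ge3\text{ odd}}\phi_k^2 .
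$$
Applying $g$ entrywise, we define the signal and noise matrices of a layer:
$$
P_\ell=\frac{\Gamma_{\ell+1}^{1/2}\Sigma_\ell^{1/2}}{\sqrt{c_\ell}},\qquad
S_\ell=P_\ell P_\ell^\top,\qquad
N_\ell=\frac{\Gamma_{\ell+1}^{1/2}g(\Sigma_\ell)\Gamma_{\ell+1}^{1/2}}{c_\ell}.
$$
Here $c_\ell$ is chosen so that $\overline{\mathrm{tr}}(S_\ell+N_\ell)=1$. These matrices have bounded norm, because the Schur product theorem gives $0\preceq g(\Sigma_\ell)\preceq\tau\|\Sigma_\ell\|I$.

Correlations can concentrate the signal-to-noise ratio of a layer in a few directions, but its total is limited. The inequality behind this was used for autoencoders in [8], and rests on refinements of the Schur product theorem [9, 10].

**Lemma 2.1.** *If $\tau_o>0$, then $\operatorname{range}P_\ell\subseteq\operatorname{range}N_\ell$ and $\operatorname{tr}P_\ell^\top N_\ell^+P_\ell\le n/\tau_o$, where $+$ denotes the pseudoinverse.*

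*Proof of Lemma 2.1.* Drop the layer indices. Let $e_i$ be the rows of $\Sigma^{1/2}$, which are unit vectors, and let $f_i$ be the rows of any $n\times n$ matrix $F$. The matrix
$$\sum_i(f_i\otimes e_i^{\otimes j})(e_i^{\otimes(j+1)})^\top$$
has rank at most $n$ and trace $\operatorname{tr}F^\top\Sigma^{1/2}$. Its squared Frobenius norm is $\operatorname{tr}F^\top\Sigma^{\circ(2j+1)}F$, which is therefore at least $(\operatorname{tr}F^\top\Sigma^{1/2})^2/n$.

Sum over $j\ge1$ with weights $\phi_{2j+1}^2$, add the nonnegative even terms, and set $F=\Gamma^{1/2}C/\sqrt c$. This gives
$$(\operatorname{tr}C^\top P)^2\le(n/\tau_o)\operatorname{tr}C^\top NC\qquad\text{for every }C.$$
Taking the columns of $C$ in $\ker N$ proves the first claim, and taking $C=N^+P$ proves the second. ∎

## 3 Asymptotic error floors

We first fix the covariances and evaluate the penalized population error
$$
\mathcal R(\kappa)=\frac1{n_0}\,\mathbb E\min_v\Big\{\mathbb E_z(v^\top u_L-w^\top z)^2+\kappa\|v\|^2\Big\}.
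$$
A ridge $\kappa_L$ at the output turns out to act as an effective ridge $\kappa_0$ at the input.

**Proposition 3.1.** *Under Assumption 2.1, consider the equations*
$$
d_0=\overline{\mathrm{tr}}\,\tilde\Sigma_0(\kappa_0+\tilde\Sigma_0)^{-1},\qquad
\frac1{\kappa_{\ell-1}}=\overline{\mathrm{tr}}\,S_\ell M_\ell,\qquad
d_\ell=d_{\ell-1}+\overline{\mathrm{tr}}\,N_\ell M_\ell, \tag{1}
$$
*where $M_\ell=(\kappa_\ell+N_\ell+\kappa_{\ell-1}d_{\ell-1}S_\ell)^{-1}$ and $1\le\ell\le L$. For each fixed $\kappa_L>0$, they have solutions whose entries stay in a compact subset of $(0,\infty)$ as $n\to\infty$. For any such deterministic sequence, even one satisfying (1) only up to $o(1)$,*
$$\mathcal R(\kappa_L)-\mathcal E(\kappa_0)\to0.$$

*Proof of Proposition 3.1.* See Appendix A. We linearize the population covariances, as in [4–6] but allowing correlated neurons, and then remove one layer at a time. The resulting equations resemble the state evolution of multilayer message passing [11]. ∎

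We now reduce the optimization over covariances to a choice of one number per layer. Given $s\ge0$ and $\theta_1,\dots,\theta_L\in(0,1]$, start from $(\kappa_0,d_0)=(\kappa,d(\kappa))$ and iterate
$$
(1+s\theta_\ell)\,\kappa_\ell=\kappa_{\ell-1}\Big(1-\frac{d_{\ell-1}}{\gamma\theta_\ell}\Big)-\frac s\gamma,
\qquad
d_\ell=d_{\ell-1}+\frac{s\theta_\ell}{\kappa_{\ell-1}}. \tag{2}
$$
Call $\kappa>0$ *feasible* for $(L,\gamma,s)$ if some choice of the $\theta_\ell$ keeps $\kappa_1,\dots,\kappa_L$ positive. Let $\kappa_*(L,\gamma,s)$ be the infimum of the feasible values.

While it stays positive, the recursion is monotone: increasing $\kappa_{\ell-1}$ and decreasing $d_{\ell-1}$ increases $\kappa_\ell$ and decreases $d_\ell$. Thus every $\kappa>\kappa_*$ is feasible. Moreover $\kappa_*$ is finite, since $d(\kappa)\le1/\kappa$.

**Proposition 3.2.** *Under Assumption 2.1 with $\tau_o>0$, every readout with $\mathbb E\|v\|^2=O(n)$ satisfies*
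$$\liminf\epsilon\ge\mathcal E\big(\kappa_*(L,\gamma,\tau_o)\big).$$
*The norm condition can be dropped if the eigenvalues of $\Sigma_L$ and $\Gamma_{L+1}$ are bounded away from zero.*

*Proof of Proposition 3.2.* In Appendix B, we use Lemma 2.1 to show that every layer is dominated by one step of (2). ∎

The bound is met by letting each layer write to a subspace of dimension $\theta_\ell n$, and letting the next layer read from the same subspace. This is a matrix Gaussian counterpart of a tied encoder and decoder [8], although here the layers remain independent.

**Proposition 3.3.** *Suppose Assumption 2.1(a,c) holds. Let $\kappa$ be feasible for $(L,\gamma,\tau)$, with final iterate $\kappa_L$. There are covariances satisfying (b) for which ridge regression on $p$ examples, with $n_0/p\to\alpha_0$ and ridge $\lambda=\kappa_Lp/n_0$, achieves*
$$
\limsup\epsilon+\eta^2\le\Big(1+\frac{\alpha_0}{\kappa_L}\Big)^2\big(\mathcal E(\kappa)+\eta^2\big). \tag{3}
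$$

*Proof of Proposition 3.3.* Fix a projection $\Pi_\ell$ of rank $\lfloor\theta_\ell n\rfloor$ whose entries differ from those of $\theta_\ell I$ by $O(\sqrt{\log n/n})$. A Haar random projection has this property with high probability, by concentration on the orthogonal group. With $\Delta_\ell$ its diagonal part, set
$$\Sigma_\ell=\Delta_\ell^{-1/2}\Pi_\ell\Delta_\ell^{-1/2},\qquad\Gamma_{\ell+1}=\Pi_\ell .$$
Then $\|\Sigma_\ell-\Pi_\ell/\theta_\ell\|\to0$, so (b) holds. Since $|g(\rho)|\le\tau\rho^2$, we also have $\|g(\Sigma_\ell)-\tau I\|_F=O(\log n)$. Up to $o(n)$ in trace norm, therefore,
$$S_\ell=\frac{\Pi_\ell}{\gamma\theta_\ell(1+\tau\theta_\ell)},\qquad N_\ell=\tau\theta_\ell S_\ell .$$
Substituting these matrices turns (1) into (2) with $s=\tau$. Proposition 3.1 gives $\mathcal R(\kappa_L)\to\mathcal E(\kappa)$.

We finish with a standard leave-one-out argument [12]. Condition on the weights and teacher, and minimize the sum of squared residuals plus $\lambda\|v\|^2$ on $p+1$ examples. The features $u_L/\sqrt{n_0}$ have unit norm. By Sherman–Morrison, deleting one example multiplies its residual by at most $1+1/\lambda$. The fitted sum of squares is at most the objective at the population minimizer. Exchangeability now gives $\epsilon+\eta^2\le(1+1/\lambda)^2(\mathcal R(\kappa_L)+\eta^2)$. ∎

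**Corollary 3.1.** *Under Assumption 2.1, if $\phi$ is odd and nonlinear, then*
$$\epsilon_*=\mathcal E\big(\kappa_*(L,\gamma,\tau)\big).$$
*Ridge regression with matched low-rank covariances approaches this value as $\alpha_0\downarrow0$. For $L=1$, unstructured covariances $\Sigma_1=\Gamma_2=I$ are optimal.*

*Proof of Corollary 3.1.* Here $\tau=\tau_o$. Combine Proposition 3.2 with (3), sending first $\alpha_0\downarrow0$ and then $\kappa\downarrow\kappa_*$. For $L=1$, the right side of the first equation in (2) is largest at $\theta_1=1$, for which $\Pi_1=I$. ∎

## 4 How much width does depth require?

With one odd layer, then, the additional correlations do not lower the floor. Depth changes this. If neurons are independent, the linear part of the signal loses a fixed fraction of its power at each layer, as is familiar from mean field theory [13]. No row covariance can prevent the loss.

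**Proposition 4.1.** *Under Assumption 2.1, suppose $\tau>0$ and $\Sigma_1=\dots=\Sigma_L=I$. For the readouts covered by Proposition 3.2,*
$$\liminf\epsilon\ge\mathcal E\Big(\frac{(1+\tau)^L-1}{\gamma}\Big).$$

*Proof of Proposition 4.1.* Here $N_\ell=\tau S_\ell$ and $\overline{\mathrm{tr}}S_\ell=1/(1+\tau)$. By (1), $1/\kappa_{\ell-1}\le\overline{\mathrm{tr}}\,S_\ell(\kappa_\ell+\tau S_\ell)^{-1}$. Jensen's inequality over the $n$ eigenvalues gives
$$\kappa_{\ell-1}\ge(1+\tau)\kappa_\ell+\tau n_0/n.$$
Iterate, apply Proposition 3.1, and pass from $\mathcal R$ to $\epsilon$ as in Appendix B.3. ∎

First-layer structure offers no escape. Indeed, $\mathcal E(\infty)-\mathcal E(\kappa)\le\limsup\|\Omega\|/\kappa$, and $\|\Omega\|$ does not depend on $\Gamma_1$.

To describe the optimum, define for $0<b\le1$
$$
\mathcal V(b)=\sup\int\frac{\sqrt{\dot Q\dot D}}{(Q+D)\sqrt D}\,dt. \tag{4}
$$
The supremum is over finite polygonal paths that start at $(Q,D)=(1-b,b)$ and increase strictly in both coordinates. We show in Appendix C that $\mathcal V$ is continuous and that
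$$1\le\mathcal V(b)^2\le4+2\log(1/b).$$

**Proposition 4.2.** *Fix $s>0$, and put $b=\kappa d(\kappa)$.*

(a) *If $L\ge1/s$ and $\gamma\ge16sL^2/\kappa$, then $\kappa$ is feasible with $\theta_\ell=1/(sL)$, and $\kappa_L\ge\kappa/4$.*

(b) *If $\kappa$ is feasible for $(L,\gamma,s)$, then*
$$L\le\mathcal V(b)\sqrt{\kappa\gamma/s}+1+\log(\kappa\gamma/s).$$

(c) *As $\kappa\gamma\to\infty$ with $\kappa$ bounded away from zero, the largest depth at which $\kappa$ is feasible is $(1+o(1))\,\mathcal V(b)\sqrt{\kappa\gamma/s}$.*

*Proof of Proposition 4.2.* See Appendix C. ∎

For an odd nonlinear activation, Corollary 3.1 now shows that the smallest relative width with $\epsilon_*\le\mathcal E(\kappa)$ satisfies
$$
\gamma=(1+o(1))\,\frac{\tau L^2}{\kappa\,\mathcal V(b)^2}\qquad(L\to\infty,\ \kappa\text{ fixed}). \tag{5}
$$
Independent neurons require $\gamma\ge((1+\tau)^L-1)/\kappa$.

This separation does not need more data at greater depth. At $\gamma=16\tau L^2/\kappa$, part (a) and (3) give
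$$\limsup\epsilon+\eta^2\le(1+4\alpha_0/\kappa)^2(\mathcal E(\kappa)+\eta^2)$$
for all $L\ge1/\tau$. At the same widths, the best error of any linear readout of the unstructured network tends to $\mathcal E(\infty)$ as $L\to\infty$.

The exponent in (5) reflects two competing costs. Projecting onto $\theta n$ dimensions reduces the relative nonlinear noise per layer to $\tau\theta$, which favors $\theta\lesssim1/(\tau L)$. The projection also creates a narrow Gaussian layer. The penalties of such layers accumulate with depth, as in [1], which favors $\gamma\theta\gtrsim L$.

## 5 Activations that are not odd

The even part of an activation can be cancelled by pairing opposite neurons, as in looks-linear initialization [14].

**Corollary 5.1.** *Under Assumption 2.1, if $\tau_o>0$, then*
$$
\mathcal E\big(\kappa_*(L,\gamma,\tau_o)\big)\le\epsilon_*\le\mathcal E\big(\kappa_*(L,\gamma/2,\tau_o)\big).
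$$
*If $\tau_o=0$ and $\gamma\ge2$, then $\epsilon_*=0$ at every depth.*

*Proof of Corollary 5.1.* The lower bound is Proposition 3.2. For the upper bound, apply Proposition 3.3 at half the width to the odd part $\phi_o$ of $\phi$. Then replace $\Sigma_\ell$ by $\Sigma_\ell\otimes ee^\top$ and $\Gamma_{\ell+1}$ by $\Gamma_{\ell+1}\otimes ee^\top/2$, where $e=(1,-1)^\top$. If $n$ is odd, leave one neuron unused.

The preactivations become $h_\ell\otimes e$, and the next layer reads $(\Gamma_{\ell+1}^{1/2}\phi_o(h_\ell))\otimes e$. The enlarged network with activation $\phi$ thus has the same features in law, up to an isometry. If $\tau_o=0$ and $\gamma\ge2$, every $\kappa>0$ is feasible with $\theta_\ell=1$, because $d(\kappa)<1\le\gamma/2$. ∎

The quadratic law therefore applies to $\tanh$, $\operatorname{erf}$ and centered ELU. Centered ReLU, GELU and softplus have linear odd parts and escape it.

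## 6 Discussion

In linear RFMs, narrowing a hidden layer through its covariance only incurs a cost. In the nonlinear models studied here, it also filters out noise produced by the activation. For odd activations, the best balance between these two effects is everything that correlations can achieve for the error floor.

Several questions remain open. Our lower bound holds at every sample size, but we prove that it is attained only when data are plentiful. Unit variances and bounded covariances are used in the proof, so neurons with different gains and the heavy-tailed spectra of [1] are not covered. We also take the proportional limit before the depth grows. Finally, it would be interesting to know how the exponent in (5) changes when each covariance may depend on the realized weights of earlier layers, as in [6, 7].

## Appendix A. Derivation of Proposition 3.1

Constants in this appendix may depend on $L$, $\gamma$ and the bounds in Assumption 2.1.

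### A.1 Linearizing the population covariances

Let $A_\ell=\mathbb E_z u_\ell u_\ell^\top$ and $\Psi_\ell=\mathbb E_z u_\ell z^\top$. Minimizing over $v$ gives
$$
\mathcal R(\kappa)=\mathbb E\,\overline{\mathrm{tr}}\,\Omega\big[I-\Psi_L^\top(\kappa+A_L)^{-1}\Psi_L\big]. \tag{A.1}
$$
Define $\bar A_0=\tilde\Sigma_0$, $\bar\Psi_0=\tilde\Sigma_0^{1/2}$, and
$$
\bar A_\ell=P_\ell Z_\ell\bar A_{\ell-1}Z_\ell^\top P_\ell^\top+N_\ell,\qquad
\bar\Psi_\ell=P_\ell Z_\ell\bar\Psi_{\ell-1}.
$$
We have $\Psi_\ell\Psi_\ell^\top\preceq A_\ell$ by Bessel's inequality, and $\bar\Psi_\ell\bar\Psi_\ell^\top\preceq\bar A_\ell$ by induction. The norms of $Z_\ell$ and $\bar A_\ell$ are bounded with probability tending to one.

**Lemma A.1.** *For every $\ell$, $\|A_\ell-\bar A_\ell\|_1=o_P(n)$ and $\|\Psi_\ell-\bar\Psi_\ell\|_F^2=o_P(n)$.*

*Proof of Lemma A.1.* Let $r(t)=\phi(t)-t$. Put $\hat u_0=\tilde\Sigma_0^{1/2}z$ and
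$$
\hat u_\ell=c_\ell^{-1/2}\Gamma_{\ell+1}^{1/2}\phi(h_\ell)
=P_\ell Z_\ell u_{\ell-1}+c_\ell^{-1/2}\Gamma_{\ell+1}^{1/2}r(h_\ell). \tag{A.2}
$$

*Normalization.* Given $u_{\ell-1}$, the vector $Z_\ell u_{\ell-1}$ is standard Gaussian. The norm $\|\hat u_\ell\|$ is an $O(1)$-Lipschitz function of it, with second moment $n_0$. Hence
$$\|u_\ell-\hat u_\ell\|=\big|\|\hat u_\ell\|-\sqrt{n_0}\big|$$
is sub-Gaussian with a bounded constant. The same holds for $\ell=0$. Replacing $u_\ell$ by $\hat u_\ell$ therefore changes $A_\ell$ by $O_P(\sqrt n)$ in trace norm. By Bessel's inequality, it changes $\Psi_\ell$ by $O_P(1)$ in Frobenius norm. In particular, the lemma holds for $\ell=0$.

*Overlaps.* Use primes for an independent input passed through the same weights, and let $\rho_\ell=u_\ell^\top u_\ell'/n_0$. We claim that $\|\rho_\ell\|_{L^4}=O(n^{-1/2})$.

Condition on the preceding layer. Mehler's formula gives
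$$
\mathbb E\,\hat u_\ell^\top\hat u'_\ell=c_\ell^{-1}\sum_{k\ge1}\phi_k^2\rho_{\ell-1}^k\operatorname{tr}\Gamma_{\ell+1}\Sigma_\ell^{\circ k}.
$$
All the traces are nonnegative, so this is at most $n_0|\rho_{\ell-1}|$ in absolute value. As a function of the underlying standard Gaussians, $\hat u_\ell^\top\hat u_\ell'$ has gradient of norm $O(\|\hat u_\ell\|+\|\hat u'_\ell\|)$. The $L^4$ Gaussian Poincaré inequality bounds its fluctuations by $O(\sqrt n)$.

Both squared norms exceed $n_0/2$ outside an exponentially unlikely event, and always $|\rho_\ell|\le1$. Thus
$$\|\rho_\ell\|_{L^4}\le2\|\rho_{\ell-1}\|_{L^4}+O(n^{-1/2}).$$
For $\ell=0$ the same argument applies with mean zero. This proves the claim.

*Residuals.* Abbreviate $r=r(h_\ell)$, $u=u_{\ell-1}$, $\rho=\rho_{\ell-1}$ and $\Sigma=\Sigma_\ell$. Write each squared norm as an average over two inputs, and average over $Z_\ell$ first. Since $|g(\rho)|\le\tau\rho^2$,
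$$
\begin{aligned}
\mathbb E\|\mathbb E_z ru^\top\|_F^2&=nn_0\,\mathbb E[\rho g(\rho)]=O(\sqrt n),\\
\mathbb E\|\mathbb E_z rz^\top\|_F^2&=n\,\mathbb E[g(\rho)z^\top z']=O(\sqrt n).
\end{aligned}
$$
Similarly, with $J_k$ the projection onto the $k$th Wiener chaos,
$$
\mathbb E\|\mathbb E_z rr^\top-g(\Sigma)\|_F^2=\mathbb E\sum_{i,j}\sum_{k\ge1}\rho^k\|J_k(r_ir_j)\|_{L^2}^2. \tag{A.3}
$$

For two coordinates of the preactivation, write $h_j=\Sigma_{ij}h_i+(1-\Sigma_{ij}^2)^{1/2}e$, with $e$ standard Gaussian and independent of $h_i$. The product $r(h_i)r(e)$ contains only chaoses of order at least four. Since $r$ is Lipschitz, this product is within $O(|\Sigma_{ij}|)$ of $r_ir_j$ in $L^2$. The sum over $k$ in (A.3) is therefore $O(\Sigma_{ij}^2|\rho|+\rho^4)$. As $\sum_{ij}\Sigma_{ij}^2=O(n)$, the whole expression is $O(\sqrt n)$.

Now expand the second moments of (A.2). The three residual estimates, together with $\|\cdot\|_1\le\sqrt n\|\cdot\|_F$ and the bound on $\|P_\ell Z_\ell\|$, complete the induction. ∎

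Drop the index $L$, and put $V=(\kappa+A)^{-1}\Psi$ and $\bar V=(\kappa+\bar A)^{-1}\bar\Psi$. Both have norm at most $\kappa^{-1/2}$, and
$$
\Psi^\top V-\bar\Psi^\top\bar V=(\Psi-\bar\Psi)^\top V+\bar V^\top(\Psi-\bar\Psi)-\bar V^\top(A-\bar A)V .
$$
By Lemma A.1, we may replace $(A_L,\Psi_L)$ by $(\bar A_L,\bar\Psi_L)$ in (A.1) at a cost of $o(1)$. Convergence in probability suffices here, because both normalized traces are bounded by $\|\Omega\|$.

### A.2 Removing one layer

We use the standard deterministic equivalent for separable sample covariance matrices [15]. Let $A,B\succeq0$ have bounded norms and dimensions proportional to $n_0$. Let $Y=B^{1/2}ZA^{1/2}$, where $Z$ has independent $\mathcal N(0,1/n_0)$ entries. If $(t,b)$ is the positive solution of
$$t=\overline{\mathrm{tr}}\,B(I+bB)^{-1},\qquad b=\overline{\mathrm{tr}}\,A(I+tA)^{-1},$$
then
$$
(I+YY^\top)^{-1}\simeq(I+bB)^{-1},\qquad(I+Y^\top Y)^{-1}\simeq(I+tA)^{-1}. \tag{A.4}
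$$
Here $\simeq$ means that the normalized trace of the difference against any deterministic matrix of bounded norm tends to zero in probability.

We prove by induction that
$$
\overline{\mathrm{tr}}\,\bar A_\ell(\kappa_\ell+\bar A_\ell)^{-1}=d_\ell+o_P(1),\qquad
\bar\Psi_\ell^\top(\kappa_\ell+\bar A_\ell)^{-1}\bar\Psi_\ell\simeq\tilde\Sigma_0(\kappa_0+\tilde\Sigma_0)^{-1}. \tag{A.5}
$$
Both statements hold at $\ell=0$. For the inductive step, condition on the earlier layers and set
$$A=\bar A_{\ell-1},\qquad H=(\kappa_\ell+N_\ell)^{-1},\qquad B=H^{1/2}S_\ell H^{1/2}.$$
By polar decomposition and rotation invariance, (A.4) applies to $Y=H^{1/2}P_\ell Z_\ell A^{1/2}$.

We first identify $(t,b)$. With $b(t)=\overline{\mathrm{tr}}\,A(I+tA)^{-1}$, the number $t$ is the root of
$$F(t)=t\,b(t)-\overline{\mathrm{tr}}\,b(t)B(I+b(t)B)^{-1}.$$
The induction hypothesis and (1) give $F(1/\kappa_{\ell-1})=o_P(1)$. Also $F'(t)\ge\overline{\mathrm{tr}}\,A(I+tA)^{-2}$. With high probability this is bounded below on bounded intervals, because $\|A\|$ is bounded and $\overline{\mathrm{tr}}A\to1$ by Lemma A.1. The root is at most $\overline{\mathrm{tr}}B$, so
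$$t=1/\kappa_{\ell-1}+o_P(1),\qquad b=\kappa_{\ell-1}d_{\ell-1}+o_P(1).$$

It follows that $(\kappa_\ell+\bar A_\ell)^{-1}=H^{1/2}(I+YY^\top)^{-1}H^{1/2}\simeq M_\ell$. By (1), $\overline{\mathrm{tr}}(I-\kappa_\ell M_\ell)=d_\ell+o(1)$, which proves the first part of (A.5).

For the second part, write $\bar\Psi_{\ell-1}=A^{1/2}K$ with $\|K\|\le1$. Then
$$
\bar\Psi_\ell^\top(\kappa_\ell+\bar A_\ell)^{-1}\bar\Psi_\ell
=K^\top\big[I-(I+Y^\top Y)^{-1}\big]K
\simeq\bar\Psi_{\ell-1}^\top(\kappa_{\ell-1}+A)^{-1}\bar\Psi_{\ell-1}.
$$
This completes the induction. Substitution into (A.1) gives $\mathcal R(\kappa_L)-\mathcal E(\kappa_0)\to0$, since the limits in Assumption 2.1(c) are locally uniform by equicontinuity.

### A.3 Existence of solutions

Fix $t_L=1/\kappa_L$. For $t_0,\dots,t_{L-1}\in[0,t_L]$ and $b_0,\dots,b_L\in[0,1]$, put $R_\ell=(I+t_\ell N_\ell+t_\ell b_{\ell-1}S_\ell)^{-1}$. The assignments
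$$
t_{\ell-1}\leftarrow t_\ell\,\overline{\mathrm{tr}}\,S_\ell R_\ell,\qquad
b_\ell\leftarrow\overline{\mathrm{tr}}(N_\ell+b_{\ell-1}S_\ell)R_\ell,\qquad
b_0\leftarrow\overline{\mathrm{tr}}\,\tilde\Sigma_0(I+t_0\tilde\Sigma_0)^{-1}
$$
map this box continuously into itself, so Brouwer's theorem gives a fixed point. By Assumption 2.1(b), $\overline{\mathrm{tr}}S_\ell$ is bounded below, and hence so is each $t_\ell$. Then $\kappa_\ell=1/t_\ell$ and $d_\ell=t_\ell b_\ell$ solve (1). They stay in a compact subset of $(0,\infty)$, because $d_\ell\ge d_0$. ∎

## Appendix B. Derivation of Proposition 3.2

### B.1 A bound for one layer

In this subsection, $\gamma$ denotes the exact ratio $n/n_0$. We do not assume that $S$ and $N$ commute.

**Lemma B.1.** *Let $\tau_o>0$, and let $P,S,N$ belong to any layer. For $\kappa>0$ and $b\ge0$, put $M=(\kappa+N+bS)^{-1}$ and $t=\overline{\mathrm{tr}}\,SM$. There is $\theta\in(0,1]$ such that*
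$$
\overline{\mathrm{tr}}\,NM\ge\tau_o\theta t,\qquad
(1+\tau_o\theta)\kappa\le\frac1t-\frac b{\gamma\theta}-\frac{\tau_o}\gamma .
$$

*Proof of Lemma B.1.* By Lemma 2.1, we may restrict $N$, $S$ and the columns of $P$ to the range of $N$. There $N$ is invertible, and
$$\overline{\mathrm{tr}}\,P^\top N^{-1}P\le G:=\gamma/\tau_o .$$
Let $m_i$ be the nonzero eigenvalues of $P^\top MP$, so that $t=n_0^{-1}\sum_im_i$. Define
$$
\bar m=\frac{\sum_im_i^2}{\sum_im_i},\qquad\theta=\frac t{\gamma\bar m},\qquad\beta_0=\frac t{1-b\bar m}.
$$
There are at most $n$ eigenvalues, so Cauchy–Schwarz gives $\theta\le1$.

Put $H=(\kappa+N)^{-1}$ and $\beta=\overline{\mathrm{tr}}\,P^\top HP$. By the Woodbury identity, $bm_i<1$ and the nonzero eigenvalues of $P^\top HP$ are $m_i/(1-bm_i)$. The functions $m^{-1/2}$, $(1-bm)^{-1}$ and $[m(1-bm)]^{-1/2}$ are convex. Jensen's inequality with weights proportional to $m_i$ gives, respectively,
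$$
\frac{\|M^{1/2}P\|_1^2}{n_0^2}\ge\gamma\theta t,\qquad
\beta\ge\beta_0,\qquad
\frac{\|H^{1/2}P\|_1^2}{n_0^2}\ge\gamma\theta\beta_0. \tag{B.1}
$$

Apply $\|XY\|_1\le\|X\|_F\|Y\|_F$ to $M^{1/2}P=(M^{1/2}N^{1/2})(N^{-1/2}P)$. This yields $\gamma\theta t\le G\,\overline{\mathrm{tr}}\,NM$, which is the first claim.

Next apply it to $H^{1/2}P=N^{1/2}(N^{-1/2}H^{1/2}P)$. Since $\kappa N^{-1}H=N^{-1}-H$, we obtain
$$\kappa\gamma\theta\beta_0\le(G-\beta)\,\overline{\mathrm{tr}}N. \tag{B.2}$$

Two further applications of Cauchy–Schwarz give
$$
\frac{\kappa\beta^2}{\overline{\mathrm{tr}}S}+\frac{\beta^2}G
\le\kappa\,\overline{\mathrm{tr}}\,P^\top H^2P+\overline{\mathrm{tr}}\,P^\top HNHP=\beta .
$$
Equivalently,
$$\kappa G\beta\le(G-\beta)\,\overline{\mathrm{tr}}S. \tag{B.3}$$

Add (B.2) and (B.3), using $\overline{\mathrm{tr}}(S+N)=1$ and $\beta\ge\beta_0$. The result is $\kappa\beta_0(G+\gamma\theta)\le G-\beta_0$. Divide by $G\beta_0$ and use $1/\beta_0=1/t-b/(\gamma\theta)$ to obtain the second claim. ∎

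### B.2 Comparison across layers

Fix $\kappa_L>0$ and take exact solutions of (1). Apply Lemma B.1 at each layer, with $\kappa=\kappa_\ell$ and $b=\kappa_{\ell-1}d_{\ell-1}$. This gives
$$
(1+\tau_o\theta_\ell)\kappa_\ell\le\kappa_{\ell-1}\Big(1-\frac{d_{\ell-1}}{\gamma\theta_\ell}\Big)-\frac{\tau_o}\gamma,\qquad
d_\ell\ge d_{\ell-1}+\frac{\tau_o\theta_\ell}{\kappa_{\ell-1}} .
$$
In particular, $\gamma\theta_\ell>d_0$. Every subsequence therefore has a further subsequence on which all the variables converge to positive limits. The limits satisfy the same inequalities, with $d_0=d(\kappa_0)$.

Run (2) from this limiting initial point, with the same $\theta_\ell$ and with $s=\tau_o$. By monotonicity and induction, its iterates satisfy $\kappa_\ell^\circ\ge\kappa_\ell>0$ and $d_\ell^\circ\le d_\ell$. Thus $\kappa_0$ is feasible, and Proposition 3.1 gives
$$\liminf\mathcal R(\kappa_L)\ge\mathcal E\big(\kappa_*(L,\gamma,\tau_o)\big)\qquad\text{for every }\kappa_L>0.$$

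### B.3 Removing the penalty

Every readout satisfies $\epsilon\ge\mathcal R(\kappa_L)-\kappa_L\mathbb E\|v\|^2/n_0$. Under the norm condition, we conclude by sending $\kappa_L\downarrow0$ after $n\to\infty$.

Suppose instead that $\Sigma_L,\Gamma_{L+1}\succeq cI$. The Schur product theorem gives $g(\Sigma_L)\succeq c\tau I$, so $\bar A_L\succeq N_L\succeq c'I$ for some fixed $c'>0$. Write $\Psi_L=A_L^{1/2}K$ with $\|K\|\le1$. Then (A.1) and Lemma A.1 give
$$
\mathcal R(\kappa_L)-\mathcal R(0)\le\|\Omega\|\,\mathbb E\,\overline{\mathrm{tr}}\,\kappa_L(\kappa_L+A_L)^{-1}\le\|\Omega\|\gamma\kappa_L/c'+o(1).
$$
Since $\epsilon\ge\mathcal R(0)$ for every readout, the same limit finishes the proof. ∎

## Appendix C. Large-depth behavior

### C.1 Properties of $\mathcal V$

Call the integral in (4) the *length* of a path, and write $T=Q+D$. Along the ray $\dot Q=\dot D=1/2$, the bound $D\le T$ shows that the length is at least $\frac12\int_0^\infty(1+t)^{-3/2}dt=1$. Truncating this ray gives $\mathcal V\ge1$.

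For the upper bound, put $\omega=4+2\log(T/D)\ge4$. Along any admissible path,
$$
-\frac d{dt}\sqrt{\frac\omega T}
=\frac{(\omega-2)\dot T/T+2\dot D/D}{2\sqrt{\omega T}}
\ge\sqrt{\frac{2(\omega-2)}\omega}\,\frac{\sqrt{\dot T\dot D}}{T\sqrt D}
\ge\frac{\sqrt{\dot Q\dot D}}{T\sqrt D}.
$$
Integrating gives $\mathcal V(b)^2\le4+2\log(1/b)$.

Translating the starting point from $(1-b,b)$ to $(1-b',b')$ leaves $T$ unchanged. It multiplies $D$ by a factor between $1$ and $b'/b$. Hence $\mathcal V$ is continuous.

### C.2 Proof of Proposition 4.2

Set $T_\ell=\kappa/\kappa_\ell$, $D_\ell=\kappa d_\ell$, $a_\ell=s\theta_\ell$ and $\delta^2=s/(\kappa\gamma)$. The recursion (2) becomes
$$
D_\ell=D_{\ell-1}+a_\ell T_{\ell-1},\qquad
T_\ell=T_{\ell-1}\frac{1+a_\ell}{1-\delta^2D_\ell/a_\ell},\qquad(T_0,D_0)=(1,b). \tag{C.1}
$$
Here $0<b<1$ and $0<a_\ell\le s$. Feasibility means that every denominator is positive.

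(a) Take $a_\ell=1/L$, and note that $\delta^2\le1/(16L^2)$. Suppose that $0<T_j\le4$ for all $j<\ell$, where $\ell\le L$. Then $D_j\le5$ for $j\le\ell$, and
$$0<T_\ell\le\Big(1+\frac1L\Big)^L\Big(1-\frac5{16L}\Big)^{-L}\le\frac{16e}{11}<4 .$$
Induction proves feasibility and $\kappa_L\ge\kappa/4$.

(b) Positivity of the last denominator implies $T_{L-1}<\delta^{-2}$. With $Q_\ell=T_\ell-D_\ell$, (C.1) gives
$$Q_\ell-Q_{\ell-1}\ge\delta^2T_{\ell-1}D_\ell/a_\ell,\qquad D_\ell-D_{\ell-1}=a_\ell T_{\ell-1}.$$
The segment joining consecutive points $(Q,D)$ therefore has length at least
$$\delta\,\frac{T_{\ell-1}}{T_\ell}\ge\delta\Big(1-\log\frac{T_\ell}{T_{\ell-1}}\Big).$$
Summing over $\ell\le L-1$ gives $\mathcal V(b)\ge\delta(L-1-\log\delta^{-2})$, as claimed.

(c) Part (b) gives the upper bound. For the lower bound, it suffices to treat subsequences along which $b\to b_\infty\in(0,1]$. Choose an admissible path from $(1-b_\infty,b_\infty)$ whose length $V'$ is arbitrarily close to $\mathcal V(b_\infty)$, and parametrize it by length.

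The function $a(t)=\dot D/T$ is piecewise smooth, bounded, and bounded away from zero. The parametrization gives $\dot Q\dot D=T^2D$, so
$$\dot D=aT,\qquad\dot T=T(a+D/a).$$
Choose $a_\ell=\delta\,a(\ell\delta)$, which is at most $s$ for small $\delta$. On bounded sets, (C.1) is then Euler's scheme for this system with step $\delta$, up to $O(\delta^2)$ per step. The finitely many corners of the path contribute a total error of $O(\delta)$.

By the discrete Grönwall inequality, the iterates stay within $o(1)$ of the path for $\lfloor V'/\delta\rfloor$ steps. All denominators remain positive during these steps. Letting $V'\uparrow\mathcal V(b_\infty)$ and using the continuity of $\mathcal V$ completes the proof. ∎
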